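# The Worst-Case Rate of Projection and Contraction with Shortest Residuals on Strongly Monotone Linear Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Han improved projection and contraction methods by a shortest-residual correction borrowed from conjugate gradients. We determine how much this correction gains in the worst case when it is used with He's direction and $F(x)=Mx+q$, where $F$ is strongly monotone with modulus $\mu\le 1$, $\|M\|\le L$, and $L$ exceeds an absolute constant. Without constraints, reducing the error by a factor $\varepsilon\le 1/4$ takes $\Theta(L^{3/2}\mu^{-1}\log(1/\varepsilon))$ iterations, against $\Theta(L^{2}\mu^{-1}\log(1/\varepsilon))$ for the uncorrected method. With constraints, both methods have the latter order. The main result is the lower bound with exponent $3/2$, which comes from an exactly self-similar orbit in dimension at most $\sqrt L$. The same construction applies to the minimal-error conjugate gradient method written in Han's form. If its error measure is multiplied by $1-\delta$, with $\delta$ small, it can need $\Omega(\sqrt\delta\,\kappa\log(1/\varepsilon))$ iterations on quadratics with condition number at most $\kappa$, provided $\delta\kappa$ exceeds an absolute constant.

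**Keywords**—Variational inequality problems, Projection and contraction methods, Conjugate gradient methods, Lower bounds, Orthogonal polynomials.

## 1. INTRODUCTION

Given a nonempty closed convex set $\Omega\subseteq\mathbb R^n$ and a mapping $F(x)=Mx+q$, the linear variational inequality problem asks for $x^*\in\Omega$ with

$$(x-x^*)^TF(x^*)\ge0,\qquad\forall x\in\Omega. \tag{1}$$

It is a system of linear equations if $\Omega=\mathbb R^n$, and a linear complementarity problem if $\Omega=\mathbb R^n_+$.

A projection and contraction method is specified by a profitable direction $g$ and an error measure $\varphi$. It steps along $-g$ with stepsize $\varphi/\|g\|^2$ and projects onto $\Omega$. For problem (1), He [1] introduced the pair

$$g(x)=(I+M^T)e(x),\qquad \varphi(x)=\|e(x)\|^2,\qquad\text{where } e(x)=x-P_\Omega[x-F(x)]. \tag{2}$$

The resulting method, which we call PC, needs neither a line search nor an estimate of $\|M\|$. For linear convergence and $O(1/k)$ estimates of methods of this type, see [2–4].

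Han [5] replaced $g(x^k)$ by the shortest vector of the form $g(x^k)+\beta d_{k-1}$, $\beta\ge0$, where $d_{k-1}$ is the preceding search direction. His model was the method of shortest residuals [6]. A correction of the same form had been used for subgradient methods by Camerini, Fratta and Maffioli [7]. We write NPC for Han's method with the pair (2); it is called NPC2 in [5]. Han proved global convergence, and on his largest linear test problems NPC took about half as many iterations as PC. We know of no worst-case estimate in the literature that separates the two methods, and of no sharp lower bound for NPC.

AN ILLUSTRATIVE EXAMPLE. Let $\Omega=\mathbb R^2$, $q=0$ and $M=\operatorname{diag}(\mu,L)$, with $0<\mu\le1$ and $L\ge3$. Then $g(x)=\operatorname{diag}(\lambda_1,\lambda_2)x$, where $\lambda_1=\mu+\mu^2$ and $\lambda_2=L+L^2$. The stepsize $\varphi/\|g\|^2$ takes every value between $(1+L)^{-2}$ and $(1+\mu)^{-2}$, so we can start at a point where it equals $2/(\lambda_1+\lambda_2)$. One step of PC then multiplies the two coordinates by $\theta$ and $-\theta$, where

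$$\theta=\frac{\lambda_2-\lambda_1}{\lambda_2+\lambda_1}\ge1-\frac{4\mu}{L^2}. \tag{3}$$

The stepsize is unchanged, and the zigzag continues forever.

Han's correction is designed to remove such zigzags, and one may hope for much more. When $\Omega=\mathbb R^n$, we have $g=F+M^TF$. If the first term were dropped, NPC would be Craig's conjugate gradient method [8], which needs $O(L\mu^{-1}\log(1/\varepsilon))$ iterations when $\|M\|\le L$ and $F$ has modulus $\mu$.

We show that NPC goes exactly half of the way, in the exponent, from PC to Craig's method. For $0<\mu\le1$, large $L$ and $\varepsilon\le1/4$, the worst-case number of iterations is $\log(1/\varepsilon)$ times the entry of Table 1, up to absolute constants.

Table 1. Worst-case orders.

| | PC | NPC |
|---|---|---|
| $\Omega=\mathbb R^n$ | $L^2/\mu$ | $L^{3/2}/\mu$ |
| General $\Omega$ | $L^2/\mu$ | $L^2/\mu$ |

These results concern the methods as they are stated and tested in [5], without rescaling. If $L$ is known and $F$ is divided by it, either method needs only $O(L\mu^{-1}\log(1/\varepsilon))$ iterations, by (11) below. Relative to this bound, the correction reduces the cost of poor scaling on equations from a factor $L$ to a factor $\sqrt L$.

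The three entries $L^2/\mu$ are elementary. Most of the paper is devoted to the lower bound $L^{3/2}/\mu$. We construct a run in which the correction is active for about $\sqrt L$ consecutive steps. The rule $\beta\ge0$ then discards the stored direction, at a moment when the iterate is a reflected and slightly shrunken copy of the starting point.

Conjugate gradients are known to slow down under a wrong initial direction [9] or a varying preconditioner [10]. Here the matrix is fixed, the initialization is standard and the arithmetic is exact. Cycling of conjugate gradients with prescribed restarts goes back to Forsythe [11], and orthogonal polynomials are a standard tool for it; see also [12]. In our setting the algorithm must trigger each restart itself, and the estimates must be uniform in the cycle length.

Section 2 collects the tools. Section 3 states the method and proves the upper bounds. Section 4 constructs the slow orbits, Section 5 derives the lower bounds from them, and Section 6 concludes.

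## 2. PRELIMINARIES

Norms are Euclidean. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$.

**Definitions.** Let $0<\mu\le1\le L$.

(a) Problem (1) belongs to $\mathcal P(\mu,L)$ if $\|M\|\le L$ and $x^TMx\ge\mu\|x\|^2$ for all $x$. Its solution $x^*$ is then unique.

(b) The *worst-case iteration count* of a method on a class of problems is the least $k$ such that $\|x^k-x^*\|\le\varepsilon\|x^0-x^*\|$ for every problem of the class, in every dimension, and every $x^0\in\Omega$.

The projection $P_\Omega$ is nonexpansive. He's inequality for the pair (2) (see [1] and [5, Section 4]) states that $(x-x^*)^Tg(x)\ge\varphi(x)+(x-x^*)^TM(x-x^*)$. On $\mathcal P(\mu,L)$ it gives

$$(x-x^*)^Tg(x)\ge\varphi(x)+\mu\|x-x^*\|^2. \tag{4}$$

We also use standard facts on orthogonal polynomials [13]. Consider a probability measure that is symmetric about $0$ and supported on exactly $2m$ points of $[-1,1]$. Its orthonormal polynomials $Y_0=1,Y_1,\dots,Y_{2m-1}$ have the parity of their index and satisfy

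$$\omega Y_l(\omega)=b_{l+1}Y_{l+1}(\omega)+b_lY_{l-1}(\omega), \tag{5}$$

with $b_0=0$ and $0<b_l\le1$ for $l\ge1$. We put $b_{2m}=1$ and define $Y_{2m}$ by (5). This polynomial vanishes on the support. The leading coefficient of $Y_l$ is $1/(b_1\cdots b_l)$. As polynomials in $z$, $Y_{2k}(\sqrt z)$ and $Y_{2k+2}(\sqrt z)$ have interlacing zeros.

Let $u_0,\dots,u_{2m-1}$ be the unit vectors of $\mathbb R^{2m}$. Let $J$ be the symmetric tridiagonal matrix with zero diagonal and $J_{l-1,l}=b_l$. Its spectrum is the support of the measure, $Y_l(J)u_0=u_l$ for $l<2m$, and $u_0^Tf(J)u_0$ is the integral of $f$.

Finally, put $Q_0=0$ and $Q_l=b_lb_{l+1}Y_{l-1}Y_{l+1}$. Expanding $\omega Y_{l-1}Y_l$ by (5) in two ways gives

$$b_l^2(Y_l^2-Y_{l-1}^2)=Q_l-Q_{l-1},\qquad1\le l\le2m-1. \tag{6}$$

## 3. METHODS AND CONVERGENCE RATES

We abbreviate $g_k=g(x^k)$, $\varphi_k=\varphi(x^k)$ and $D_k=\|x^k-x^*\|$.

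**Algorithm 3.1 (Han [5]).**

Step 0. Take $x^0\in\Omega$ and $k=0$.

Step 1. If $\varphi_k=0$, stop; all later iterates are taken to be $x^k$.

Step 2. If $k=0$, let $d_0=g_0$. Otherwise, let

$$\beta_k=\max\Big\{0,-\frac{g_k^Td_{k-1}}{\|d_{k-1}\|^2}\Big\},\qquad d_k=g_k+\beta_kd_{k-1}. \tag{7}$$

Step 3. Let $\alpha_k=\varphi_k/\|d_k\|^2$ and $x^{k+1}=P_\Omega[x^k-\alpha_kd_k]$. Increase $k$ by one and return to Step 1.

**Remarks.** The stepsize is the one used in the proofs of [5]; the square in formula (16) of that paper is a misprint. Setting $\beta_k\equiv0$ gives the uncorrected method. Multiplying $g$ and $\varphi$ by the same positive number does not change the iterates. With or without the correction,

$$g_k^Td_k=\|d_k\|^2,\qquad\|d_k\|\le\|g_k\|. \tag{8}$$

Define $c_0=1$ and $c_k=1+\beta_kc_{k-1}$. This is the total weight with which $g_0,\dots,g_k$ enter $d_k$. The first lemma follows the argument of [5, Lemma 3.1 and Theorem 3.2], keeping the last term of (4).

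**LEMMA 3.1.** *Let $g$ and $\varphi\ge0$ satisfy (4) with some $\mu\ge0$. Then, with or without the correction,*

$$d_k^T(x^k-x^*)\ge\varphi_k+\mu c_kD_k^2, \tag{9}$$

$$D_{k+1}^2\le(1-2\mu\alpha_kc_k)D_k^2. \tag{10}$$

**PROOF.** For $k=0$, (9) is (4). Suppose that (9) holds for $k$ and that $\varphi_k>0$. Then $d_k\ne0$, and

$$D_{k+1}^2\le D_k^2-2\alpha_kd_k^T(x^k-x^*)+\alpha_k\varphi_k,$$

which gives (10). Since $x^k\in\Omega$, we have $\|x^{k+1}-x^k\|\le\alpha_k\|d_k\|$. Hence

$$d_k^T(x^{k+1}-x^*)\ge d_k^T(x^k-x^*)-\varphi_k\ge\mu c_kD_{k+1}^2.$$

Multiplying by $\beta_{k+1}$ and adding (4) at $x^{k+1}$ gives (9) for $k+1$. ∎

Put $\bar L=1+L$. For the pair (2), (8) implies $\alpha_k\ge\bar L^{-2}$. Thus both PC and NPC satisfy

$$D_k\le\exp(-\mu k/\bar L^2)\,D_0\qquad\text{on }\mathcal P(\mu,L). \tag{11}$$

Without constraints, NPC does better.

**THEOREM 3.2.** *On a problem in $\mathcal P(\mu,L)$ with $\Omega=\mathbb R^n$, NPC satisfies*

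$$D_k^2\le\exp(-\mu k/\bar L^{3/2})\,D_0^2\qquad\text{for all }k\ge6\bar L^{3/2}/\mu.$$

**PROOF.** We may assume $x^k\ne x^*$. Let $W=\sum_{j<k}\alpha_jc_j$. If $W\ge k/(2\bar L^{3/2})$, the claim follows from (10). Suppose therefore that $W<k/(2\bar L^{3/2})$.

Fix $1\le j<k$, and write $s=x^j-x^{j-1}=-\alpha_{j-1}d_{j-1}$ and $F_j=F(x^j)=e(x^j)$. Since $Ms=F_j-F_{j-1}$,

$$(g_j+g_{j-1})^Ts=(F_j+F_{j-1})^Ts+\varphi_j-\varphi_{j-1}.$$

We have $g_{j-1}^Ts=-\varphi_{j-1}$ by (8), $F_j^Ts\ge F_{j-1}^Ts$ by monotonicity, and $\|s\|^2=\alpha_{j-1}\varphi_{j-1}$. Together with (7), these give

$$\beta_j\varphi_{j-1}\ge g_j^Ts\ge\varphi_j+2F_{j-1}^Ts\ge\varphi_j-2\sqrt{\alpha_{j-1}}\,\varphi_{j-1}.$$

Put $\psi_j=\varphi_j/c_j$. Using $\sqrt{\alpha_{j-1}}\le\bar L\alpha_{j-1}$ and $c_j\ge1$, we get

$$\frac{\psi_j}{\psi_{j-1}}\le\frac{c_j-1+2\bar L\alpha_{j-1}c_{j-1}}{c_j}\le\exp\Big(-\frac1{c_j}+2\bar L\alpha_{j-1}c_{j-1}\Big). \tag{12}$$

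Since $\sum_{j<k}c_j\le\bar L^2W$, the Cauchy–Schwarz inequality gives $\sum_{j<k}1/c_j\ge2k/\sqrt{\bar L}$. Also $2\bar LW\le k/\sqrt{\bar L}$. Multiplying the inequalities (12), and recalling $c_0=1$, we find

$$\psi_{k-1}\le\varphi_0\exp\big(1-k/\sqrt{\bar L}\big).$$

By (9), $\mu c_jD_j\le\|d_j\|\le\bar L\sqrt{\varphi_j}$. Strong monotonicity gives $\sqrt{\varphi_j}\ge\mu D_j$. Hence $\psi_j\ge\mu^2D_j^2/\bar L$. As $\varphi_0\le L^2D_0^2$ and $D_k\le D_{k-1}$,

$$\frac{D_k^2}{D_0^2}\le\Big(\frac{\bar L}{\mu}\Big)^3\exp\Big(1-\frac k{\sqrt{\bar L}}\Big)\le\exp\Big(\frac{3\bar L}\mu-\frac k{\sqrt{\bar L}}\Big)\le\exp\Big(-\frac k{2\sqrt{\bar L}}\Big).$$

The claim follows because $\mu\le\bar L/2$. ∎

## 4. SOME SLOW ORBITS

In this section we apply Algorithm 3.1, with $\Omega=\mathbb R^{2m}$ and $x^*=0$, to a model pair

$$g(x)=Zx,\qquad\varphi(x)=x^TZ(I-\Delta)x. \tag{13}$$

Here $Z=\operatorname{diag}(\zeta_i)$ and $\Delta=\operatorname{diag}(\delta_i)$, with $\zeta_i>0$ and $0\le\delta_i<1$. The pair satisfies (4) with $\mu=0$.

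The construction runs backwards. We first choose the polynomial $p$ for which $x^m=p(Z)x^0$ is to hold. We then take the $\zeta_i$ to be the solutions of $p=\pm\theta$. Finally, we find a starting point from which the algorithm produces $p$ and then restarts.

Let $K$ be larger than a suitable absolute constant, and let $N\ge256K$ be an integer with $N\equiv1\pmod4$. Put

$$a=(KN)^{-2},\qquad m=(N+3)/2. \tag{14}$$

The implied constants in Lemmas 4.1–4.4 do not depend on $K$ or $N$. We shall often use $KaN^2=N\sqrt a=1/K$.

**LEMMA 4.1.** *There is a polynomial $p$ of degree $m$ with $p(0)=1$, with leading coefficient of modulus $\asymp4^m/\sqrt a$, and with zeros $a=z_0<z_1<\dots<z_{m-1}=1$, such that the numbers*

$$\omega_j=\sqrt{z_j},\qquad h_j=1/|p'(z_j)|,\qquad\Sigma=\sum_jh_j/\omega_j$$

*have the following properties.*

(a) *$\omega_j\asymp j/N$ for $j\ge1$; $\sum_{i\ne j}|z_i-z_j|^{-1}\lesssim N^2$ for all $j$; and $\sum_j1/z_j\le2/a$.*

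(b) *$Ka\,\omega_j\lesssim h_j\lesssim\min\{Ka,z_j\}$ for all $j$.*

(c) *$\Sigma\asymp\sqrt a$ and $\sum_jh_j/\omega_j^3\lesssim1/\sqrt a$.*

**PROOF.** Let $\sigma=(KN)^{-1/2}$, $\rho=1-\sigma$, $r=(N+3)/4$ and

$$A(u)=\sum_{j<r}(\rho u)^j=\frac{1-(\rho u)^r}{1-\rho u}.$$

Since $N\sigma\ge16$, we have $\rho^r\le\exp(-4)$ and $A(1)\asymp1/\sigma$. Define $R$ by

$$R(\sin^2t)=A(1)^{-2}\cos t\;\operatorname{Re}\big[\mathrm e^{\mathrm iNt}A(\mathrm e^{-2\mathrm it})^2\big].$$

The right-hand side is a combination of $1,\cos2t,\dots,\cos(N+1)t$, and the last coefficient is $1/(2A(1)^2)$. Thus $R$ is a polynomial of degree $m-1$ with $R(0)=1$, and its leading coefficient has modulus $4^{m-2}/A(1)^2\asymp4^m\sqrt a$. We take

$$p(z)=(1-z/a)R(z).$$

To locate the zeros, write $R(\sin^2t)=G(t)\cos t\cos\Theta(t)$, where

$$G(t)=\frac{|A(\mathrm e^{-2\mathrm it})|^2}{A(1)^2}\asymp\frac{\sigma^2}{\sigma^2+4\rho\sin^2t}\asymp\frac1{1+KN\sin^2t},$$

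$$\Theta(t)=Nt+2\operatorname{Arg}(1-\rho^r\mathrm e^{-2\mathrm irt})-2\operatorname{Arg}(1-\rho\,\mathrm e^{-2\mathrm it}).$$

For every integer $l\ge1$, the derivative of $\operatorname{Arg}(1-\rho^l\mathrm e^{-2\mathrm ilt})$ has modulus at most $2l\rho^l/(1-\rho^l)\le2/\sigma$. Hence $|\Theta'-N|\le8/\sigma\le N/2$. Moreover, $\Theta(0)=0$ and $\Theta(\pi/2)=N\pi/2$. The zeros of $R$ are therefore $z_j=\sin^2t_j$, where

$$\Theta(t_j)=(j-\tfrac12)\pi,\qquad1\le j\le m-1.$$

They satisfy $t_{m-1}=\pi/2$, $t_j\asymp j/N$ and $|t_i-t_j|\asymp|i-j|/N$. For large $K$, the last estimate also holds with $t_0=\arcsin\sqrt a$, and $a\le z_1/2$.

We have $|z_i-z_j|\ge\sin^2(t_i-t_j)\gtrsim(i-j)^2/N^2$ and $a\sum_{j\ge1}1/z_j\lesssim K^{-2}$. This proves (a). It also shows that $R(a)\in[1/2,1]$, so $h_0\asymp a$.

For $1\le j<m-1$, differentiation gives $|R'(z_j)|=G(t_j)\Theta'(t_j)/(2\omega_j)$. For $j=m-1$, expansion at $t=\pi/2$ gives twice this value. Consequently,

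$$h_j\asymp a\Big(\frac1{N\omega_j}+K\omega_j\Big),\qquad j\ge1.$$

This gives (b), since $Ka=1/(KN^2)\lesssim z_j$ for $j\ge1$. It also gives

$$\sum_{j\ge1}\frac{h_j}{\omega_j}\lesssim aKN=\sqrt a,\qquad\sum_{j\ge1}\frac{h_j}{\omega_j^3}\lesssim aN^3+aKN^2\lesssim\frac1{\sqrt a}.$$

Adding the terms with $j=0$ proves (c). ∎

Now fix any $\zeta_1\in(0,a/4]$ and put $\theta=p(\zeta_1)$. By Lemma 4.1(a),

$$\tfrac12\le1-2\zeta_1/a\le\theta<1. \tag{15}$$

Define weights $w_j$, which sum to one, and a function $S$ by

$$w_j=\frac{h_j}{\omega_j\Sigma},\qquad S(\zeta)=\sum_j\frac{w_j}{\zeta-z_j}.$$

**LEMMA 4.2.** *The polynomial $p^2-\theta^2$ has $2m$ simple zeros $\zeta_1<a<\zeta_2<\dots<\zeta_{2m}<2$. At each such zero $\zeta$, we have $S(\zeta)\,(p^2)'(\zeta)>0$ and*

$$\Big(\sum_j\frac{w_j}{(\zeta-z_j)^2}\Big)^{1/2}\Big(\sum_j\frac{w_jz_j}{(\zeta-z_j)^2}\Big)^{1/2}\lesssim\frac{|S(\zeta)|}{Ka}. \tag{16}$$

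**PROOF.** Lemma 4.1 gives $h_j\sum_{i\ne j}|z_i-z_j|^{-1}\lesssim1/K$. For large $K$, it follows that $h_j\le|z_i-z_j|/8$ for $i\ne j$. It also follows that the product in

$$p(z)=p'(z_j)(z-z_j)\prod_{i\ne j}\Big(1+\frac{z-z_j}{z_j-z_i}\Big)$$

lies in $(1/2,2)$ whenever $|z-z_j|\le2h_j$. Hence $p^2-\theta^2$ has a zero on each side of each $z_j$, at a distance between $h_j/4$ and $2h_j$. These $2m$ zeros are distinct, so they are simple and there are no others. Exactly one is smaller than $a$, and it must be $\zeta_1$.

Let $\zeta$ be one of the two zeros next to $z_j$, and put $D=|\zeta-z_j|=\min_i|\zeta-z_i|$. Since $p^2-\theta^2<0$ between $z_j$ and $\zeta$, the derivative $(p^2)'(\zeta)$ has the sign of $\zeta-z_j$. Furthermore,

$$\frac D{w_j}\sum_{i\ne j}\frac{w_i}{|\zeta-z_i|}\le4\sum_{i\ne j}\frac{h_i\,\omega_j}{\omega_i|z_i-z_j|}.$$

On the right, the terms with $\omega_i\ge\omega_j/2$ contribute $\lesssim KaN^2=1/K$. Other terms occur only if $j\ge1$. They have $|z_i-z_j|\ge3\omega_j^2/4$ and contribute $\lesssim\Sigma/\omega_j\lesssim N\sqrt a=1/K$.

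For large $K$, the left-hand side is thus at most $1/2$. So $S(\zeta)$ also has the sign of $\zeta-z_j$, and $\sum_iw_i/|\zeta-z_i|\le3|S(\zeta)|$. Since $z_i/|\zeta-z_i|\le(\zeta+D)/D$, the left-hand side of (16) is at most

$$3|S(\zeta)|\frac{\sqrt{\zeta+D}}D\lesssim|S(\zeta)|\frac{\omega_j}{h_j}\lesssim\frac{|S(\zeta)|}{Ka},$$

where both estimates use Lemma 4.1(b). ∎

Let $Y_l$, $b_l$, $Q_l$ and $J$ belong to the measure with mass $w_j/2$ at each of $\pm\omega_j$. These are the classical weights of a persymmetric Jacobi matrix; see [14]. Put $\xi_i=\sqrt{\zeta_i}$, $\Pi(\omega)=p(\omega^2)$ and $\tau_k=Y_{2k}(0)$. By (5),

$$b_{2k+2}\tau_{k+1}=-b_{2k+1}\tau_k, \tag{17}$$

so $\tau_k\ne0$. Define polynomials $p_k$ by $p_k(\omega^2)=Y_{2k}(\omega)/\tau_k$. Then $p_m=p$, and interlacing of the zeros gives

$$1=p_0(\zeta_1)\ge p_1(\zeta_1)\ge\dots\ge p_m(\zeta_1)=\theta. \tag{18}$$

**LEMMA 4.3.** *We have $b_l\gtrsim1$ for $1\le l\le2m$, and there is an absolute constant $\gamma\ge1$ such that $\tau_{m-1}^2\le\gamma a/4$. Moreover, for $0\le k<m$,*

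$$|Y_{2k}(\xi_1)|\lesssim1,\qquad|Y_{2k+1}(\xi_1)|\lesssim\sqrt{\zeta_1/a}. \tag{19}$$

**PROOF.** The mass at a zero $\omega$ of $\Pi$ is $1/(\Sigma|\Pi'(\omega)|)$. Let $\pi_0$ be the leading coefficient of $\Pi$. If $\deg f\le2m-1$, Lagrange interpolation shows that $\sum_{\Pi(\omega)=0}f(\omega)/\Pi'(\omega)$ is the coefficient of $\omega^{2m-1}$ in $f$, divided by $\pi_0$.

Thus the function $\operatorname{sign}\Pi'$ on the support, which has norm one, is orthogonal to all polynomials of degree at most $2m-2$. It must equal $\pm Y_{2m-1}$. Taking $f=Y_{2m-1}$ yields

$$b_1\cdots b_{2m-1}=\frac1{\Sigma|\pi_0|}\asymp4^{-m},\qquad\text{and hence}\qquad Y_{2m}=\pm\Sigma\,\Pi.$$

Let $T_l$ be the Chebyshev polynomial of degree $l$. Then $\|T_l(J)\|\le1$, and the $(i,i+l)$ entry of $T_l(J)$ is $2^{l-1}b_{i+1}\cdots b_{i+l}$. So every product of consecutive members of $2b_1,\dots,2b_{2m-1}$ is at most $2$. The full product is $\asymp1$, so each factor is $\gtrsim1$. By (17), $|\tau_{m-1}|=\Sigma/b_{2m-1}\lesssim\sqrt a$.

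Finally, let $\deg f\le m-1$. Interpolation at the $z_j$, the Cauchy–Schwarz inequality and Lemma 4.1(c) give

$$f(\zeta_1)^2\le\Big(\sum_j\frac{2h_j}{z_j}|f(z_j)|\Big)^2\le4\Sigma\Big(\sum_j\frac{h_j}{\omega_j^3}\Big)\sum_jw_jf(z_j)^2\lesssim\sum_jw_jf(z_j)^2.$$

Since $z_j\ge a$, the choices $f(z)=Y_{2k}(\sqrt z)$ and $f(z)=Y_{2k+1}(\sqrt z)/\sqrt z$ prove (19). ∎

The next lemma moves the measure to the points $\xi_i$. It also lets us prescribe small defects in orthogonality, which will compensate for $\Delta$.

**LEMMA 4.4.** *There is an absolute constant $c_*>0$ with the following property. For $\eta\in\mathbb R^{2m-1}$ with $\|\eta\|_\infty\le c_*Ka$, there are positive numbers $\nu_1,\dots,\nu_{2m}$ with sum one, depending affinely on $\eta$, such that*

$$\sum_i\nu_iQ_l(\xi_i)=\eta_l\quad(1\le l<2m),\qquad\frac12\le\sum_i\nu_iY_l(\xi_i)^2\le\frac32\quad(0\le l<2m). \tag{20}$$

**PROOF.** Put $\eta_0=0$. Let $B$ be symmetric and tridiagonal, with zero diagonal and

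$$B_{l-1,l}=\frac{\eta_l-\eta_{l-1}}{2b_l}.$$

By Lemma 4.3, $\|B\|\lesssim\|\eta\|_\infty$. For a rational function $f$ without poles on the spectrum of $J$, let $\mathcal L(f)$ and $\mathcal L'(f)$ be the value and the derivative at $t=0$ of $u_0^Tf(J+tB)u_0$.

For $l<2m$, we have $Y_l(J)u_0=u_l$ and

$$u_l^TY_l(J+tB)u_0=\prod_{j=1}^l\Big(1+\frac{tB_{j-1,j}}{b_j}\Big).$$

Differentiating $\|Y_l(J+tB)u_0\|^2$ therefore gives $\mathcal L'(Y_l^2)=2\sum_{j\le l}B_{j-1,j}/b_j$, while $\mathcal L(Y_l^2)=1$. By (6), $\mathcal L(Q_l)=0$ and $\mathcal L'(Q_l)=\eta_l$.

The Lagrange basis at the points $\xi_i$ for even polynomials of degree at most $4m-2$ is

$$f_i(\omega)=\frac{\theta^2-\Pi(\omega)^2}{(p^2)'(\zeta_i)\,(\zeta_i-\omega^2)}.$$

Put $\nu_i=\mathcal L(f_i)+\mathcal L'(f_i)$. Then $\sum_i\nu_if(\xi_i)=\mathcal L(f)+\mathcal L'(f)$ for all such polynomials $f$. This proves $\sum_i\nu_i=1$ and the equalities in (20).

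Since $\Pi(J)=0$, we have $\Pi(J+tB)^2=O(t^2)$. The term $\Pi^2$ in $f_i$ thus contributes to neither functional. With $\hat u=(\zeta_iI-J^2)^{-1}u_0$, we obtain

$$\mathcal L(f_i)=\frac{\theta^2S(\zeta_i)}{(p^2)'(\zeta_i)},\qquad\mathcal L'(f_i)=\frac{2\theta^2(J\hat u)^TB\hat u}{(p^2)'(\zeta_i)}.$$

By Lemma 4.2, $\mathcal L(f_i)>0$. The product $\|\hat u\|\,\|J\hat u\|$ is the left-hand side of (16), so $|\mathcal L'(f_i)|\le\frac12\mathcal L(f_i)$ if $c_*$ is small enough. This proves positivity. It also proves the inequalities in (20), because $\sum_i\mathcal L(f_i)Y_l(\xi_i)^2=1$. ∎

We can now construct the orbit.

**THEOREM 4.5.** *Let $K$ be a sufficiently large absolute constant. Let $a$ and $m$ be as in (14), let $0<\zeta_1\le a/4$, and let $\zeta_2,\dots,\zeta_{2m}\in(a,2)$ be given by Lemma 4.2. Suppose that $0\le\delta_1<1$ and*

$$\frac{\delta_1}{1-\delta_1}\,\zeta_1\le33\gamma^2a^2,\qquad\gamma a\le\delta_i\le33\gamma^2a\quad(i\ge2). \tag{21}$$

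*Then there are $x^0\ne0$ and a diagonal matrix $E$ with diagonal entries $\pm1$ such that Algorithm 3.1 with the pair (13) satisfies $x^{k+m}=\theta Ex^k$ for all $k\ge0$. Moreover,*

$$\|x^k\|\ge\tfrac12\exp\big(-8K\zeta_1k/\sqrt a\big)\|x^0\|,\qquad k\ge0. \tag{22}$$

**PROOF.** We take $K\ge33\gamma^2$, so that $\gamma a\le\delta_i<1$ for $i\ge2$. Put $\chi=\delta_1/(1-\delta_1)$.

*The starting point.* On the cube $\|\eta\|_\infty\le c_*Ka$, use the weights $\nu_i=\nu_i(\eta)$ of Lemma 4.4 to define a continuous map $\Psi$ by

$$\Psi_{2k}=-\chi\nu_1Q_{2k}(\xi_1),\qquad1\le k<m,$$

$$\Psi_{2k+1}=-b_{2k+1}^2\sum_{i\ge2}\delta_i\nu_iY_{2k}(\xi_i)^2-\chi\nu_1b_{2k+1}\xi_1Y_{2k}(\xi_1)Y_{2k+1}(\xi_1),\qquad0\le k<m.$$

By (19)–(21), $\|\Psi\|_\infty\lesssim a+\chi\zeta_1/a\lesssim a$, with a constant independent of $K$. For large $K$, the map sends the cube into itself, and Brouwer's theorem gives a fixed point $\eta$.

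With the corresponding weights, put

$$v_1=\sqrt{(1+\chi)\nu_1},\qquad v_i=\sqrt{\nu_i}\quad(i\ge2),\qquad y_l=Y_l(Z^{1/2})v,\qquad x^0=Z^{-1/2}v.$$

Then $\delta_1v_1^2=\chi\nu_1$ and $\sum_iv_i^2Q_l(\xi_i)=\eta_l+\chi\nu_1Q_l(\xi_1)$. Also, (5) gives $Q_{2k+1}=b_{2k+1}\omega Y_{2k}Y_{2k+1}-b_{2k+1}^2Y_{2k}^2$. The equation $\eta=\Psi(\eta)$ therefore says that

$$\sum_iv_i^2Q_{2k}(\xi_i)=0,\qquad\sum_iv_i^2Q_{2k+1}(\xi_i)=-b_{2k+1}^2\,y_{2k}^T\Delta y_{2k}.$$

By the definition of $Q_{2k}$ and by (6),

$$y_{2k-1}^Ty_{2k+1}=0\quad(1\le k<m),\qquad\|y_{2k+1}\|^2=y_{2k}^T(I-\Delta)y_{2k}\quad(0\le k<m). \tag{23}$$

*The first $m$ steps.* We claim that

$$x^k=p_k(Z)x^0=\frac{Z^{-1/2}y_{2k}}{\tau_k}\quad(0\le k\le m),\qquad d_k=\frac{b_{2k+1}y_{2k+1}}{\tau_k}\quad(0\le k<m). \tag{24}$$

Both formulas hold for $k=0$. Suppose that they hold for some $k<m$. By (18), $x^k\ne0$, so $\varphi_k>0$. By (23), $\varphi_k=\|y_{2k+1}\|^2/\tau_k^2$, so $\alpha_k=b_{2k+1}^{-2}$. Then (5) and (17) give

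$$Z^{1/2}x^{k+1}=\frac{y_{2k}}{\tau_k}-\frac{b_{2k+2}y_{2k+2}+b_{2k+1}y_{2k}}{b_{2k+1}\tau_k}=\frac{y_{2k+2}}{\tau_{k+1}}.$$

If $k+1<m$, the same two relations give

$$g_{k+1}=\frac{b_{2k+3}y_{2k+3}}{\tau_{k+1}}-\Big(\frac{b_{2k+2}}{b_{2k+1}}\Big)^2d_k.$$

The two terms are orthogonal by (23). Rule (7) therefore removes the second one, and (24) follows by induction.

*The restart.* By (8), $g_{m-1}^Tx^m=g_{m-1}^Tx^{m-1}-\varphi_{m-1}=(x^{m-1})^TZ\Delta x^{m-1}$. Since $Z$ is symmetric and $p_m(\zeta_i)^2=\theta^2$ for all $i$,

$$\alpha_{m-1}g_m^Td_{m-1}=g_m^T(x^{m-1}-x^m)=\sum_i\delta_iv_i^2p_{m-1}(\zeta_i)^2-\theta^2(1+\chi\nu_1).$$

The term $i=1$ of the sum is at least $\chi\nu_1\theta^2$, by (18). By (18), (20), (21) and Lemma 4.3, the other terms add up to at least

$$\gamma a\Big(\frac1{2\tau_{m-1}^2}-1\Big)\ge2-\gamma a\ge1.$$

Hence $g_m^Td_{m-1}>0$. So $\beta_m=0$, and the algorithm proceeds as if it had been started at $x^m$.

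Now $x^m=p(Z)x^0=\theta Ex^0$, with $E$ as in the statement. Since $g(\theta Ex)=\theta Eg(x)$ and $\varphi(\theta Ex)=\theta^2\varphi(x)$, we get $x^{k+m}=\theta Ex^k$ for all $k$.

By Lemma 3.1, $\|x^k\|$ is nonincreasing, so $\|x^k\|\ge\theta^{1+k/m}\|x^0\|$. By (15), $\theta\ge1/2$ and $\theta\ge\exp(-4\zeta_1/a)$. Since $m\ge1/(2K\sqrt a)$, (22) follows. ∎

## 5. LOWER BOUNDS

From now on, $K$ is fixed as in Theorem 4.5. For all sufficiently small $t>0$, the interval $[t,2t]$ contains a number $a$ of the form (14).

We first realize the model pair by He's direction. This gives the main result.

**THEOREM 5.1.** *There are absolute constants $C$ and $L_0$ such that, for all $0<\mu\le1$ and $L\ge L_0$, there are a problem in $\mathcal P(\mu,L)$ with $\Omega=\mathbb R^n$, $n\le\sqrt L$, and a point $x^0\ne x^*$ from which NPC satisfies*

$$\|x^k-x^*\|\ge\tfrac12\exp\big(-C\mu k/L^{3/2}\big)\|x^0-x^*\|\qquad\text{for all }k\ge0.$$

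**PROOF.** Choose $a\in[1/L,2/L]$ of the form (14), and put

$$\Lambda=(4\gamma a)^{-2},\qquad\zeta_1=\frac{\mu+\mu^2}\Lambda\le32\gamma^2\mu a^2,\qquad\delta_1=\frac1{1+\mu}.$$

For large $L$, we have $\zeta_1\le a/4$, and Lemma 4.2 supplies $\zeta_2,\dots,\zeta_{2m}\in(a,2)$. For $i\ge2$, put

$$\lambda_i=\Lambda\zeta_i,\qquad s_i=2+\gamma a\lambda_i,\qquad\delta_i=s_i/\lambda_i.$$

Then $\gamma a\le\delta_i\le\gamma a+32\gamma^2a$, and $\zeta_1\delta_1/(1-\delta_1)=\zeta_1/\mu\le32\gamma^2a^2$. So (21) holds.

For large $L$, we also have $\lambda_i\ge\Lambda a\ge32$. Hence

$$s_i+s_i^2\le2s_i^2\le16+4\gamma^2a^2\lambda_i^2=16+\lambda_i\zeta_i/4\le\lambda_i.$$

We may therefore define $r_i=(\lambda_i-s_i-s_i^2)^{1/2}$ and

$$M_i=\begin{pmatrix}s_i&-r_i\\ r_i&s_i-1\end{pmatrix},\qquad M=\operatorname{diag}(\mu,M_2,\dots,M_{2m}),\qquad q=0.$$

The symmetric part of $M_i$ is $\operatorname{diag}(s_i,s_i-1)\succeq I$, and $\|M_i\|\le\sqrt{2\Lambda}+1\le L$. Thus the problem belongs to $\mathcal P(\mu,L)$. Its dimension is $4m-1=2N+5\le KN\le\sqrt L$.

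Direct multiplication gives

$$(I+M_i^T)M_i\binom10=\lambda_i\binom10,\qquad\Big\|M_i\binom10\Big\|^2=\lambda_i(1-\delta_i).$$

For the scalar block, the corresponding numbers are $\mu+\mu^2=\Lambda\zeta_1$ and $\mu^2=\Lambda\zeta_1(1-\delta_1)$. The subspace spanned by the first coordinates of the blocks is therefore invariant under NPC. On it, the pair (2) is $\Lambda$ times the pair (13). Theorem 4.5 applies, and

$$8K\zeta_1/\sqrt a\le256K\gamma^2\mu a^{3/2}\lesssim\mu/L^{3/2}.\qquad∎$$

**Remark.** The same orbit occurs in a linear complementarity problem. Take $\Omega=\mathbb R^n_+$ and $q=-Mx^*$, where $x^*$ has sufficiently large positive entries, and translate the orbit by $x^*$. Then no projection is ever active.

An active constraint can remove the gain altogether.

**PROPOSITION 5.2.** *For $0<\mu\le1$ and $L\ge3$, there are a problem in $\mathcal P(\mu,L)$ with $\Omega=\mathbb R^2_+$ and a point $x^0\in\Omega\setminus\{x^*\}$ from which PC and NPC coincide and satisfy $D_k\ge(1-2\mu/L^2)^kD_0$.*

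**PROOF.** Let $b=\sqrt{L^2-\mu^2}$, $x^*=(1,0)^T$ and

$$F(x)=\begin{pmatrix}\mu&b\\-b&\mu\end{pmatrix}(x-x^*)+\binom01.$$

At $x=(1+t,0)^T$ with $0<t\le1/L$, we have $e(x)=(\mu t,0)^T$ and $g(x)=\mu t\,(1+\mu,b)^T$. These directions are positive multiples of one vector, so (7) gives $\beta_k=0$ as long as the iterates have this form. The stepsize is $\alpha=((1+\mu)^2+b^2)^{-1}\le L^{-2}$. After projection, the next iterate has the same form, with $t$ multiplied by $1-\alpha\mu(1+\mu)\in[1-2\mu/L^2,1)$. ∎

**THEOREM 5.3.** *Let $0<\mu\le1$, $L\ge\max\{3,L_0\}$ and $0<\varepsilon\le1/4$. On the problems of $\mathcal P(\mu,L)$ with $\Omega=\mathbb R^n$, the worst-case iteration count is*

$$\asymp\frac{L^{3/2}}\mu\log\frac1\varepsilon\quad\text{for NPC},\qquad\asymp\frac{L^2}\mu\log\frac1\varepsilon\quad\text{for PC}.$$

*On all of $\mathcal P(\mu,L)$, it is $\asymp L^2\mu^{-1}\log(1/\varepsilon)$ for both methods.*

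**PROOF.** The upper bounds follow from Theorem 3.2 and (11). The lower bounds follow from Theorem 5.1, (3) and Proposition 5.2, together with $\log(1/(2\varepsilon))\ge\frac12\log(1/\varepsilon)$. ∎

Theorem 4.5 also has a consequence for conjugate gradients. Let $f(x)=\frac12x^THx$, where $H$ is symmetric positive definite with condition number at most $\kappa$. Apply Algorithm 3.1 on $\mathbb R^n$ with

$$g(x)=\nabla f(x),\qquad\varphi(x)=2(1-\delta)f(x). \tag{25}$$

For $\delta=0$, we have $g_k^Tx^{k+1}=0$ and $\beta_k=\varphi_k/\varphi_{k-1}$. The algorithm is then Craig's method for $H^{1/2}x=0$, and its iterates are those of the heavy-ball method with Polyak stepsizes of Goujaud, Taylor and Dieuleveut [15]. It needs $O(\sqrt\kappa\log(1/\varepsilon))$ iterations. The framework of [5] permits every $\delta\in[0,1)$, but a small $\delta$ already destroys this bound once $\delta\kappa$ is large.

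**THEOREM 5.4.** *There are absolute constants $\delta_0>0$ and $C$ such that, for $0<\delta\le\delta_0$ and $\kappa\ge C/\delta$, there are a positive definite diagonal matrix $H$ with condition number at most $\kappa$ and a point $x^0\ne0$ from which Algorithm 3.1 with the pair (25) satisfies*

$$\|x^k\|\ge\frac12\exp\Big(-\frac{Ck}{\sqrt\delta\,\kappa}\Big)\|x^0\|\qquad\text{for all }k\ge0.$$

**PROOF.** Choose $a$ of the form (14) with $\gamma a\le\delta\le2\gamma a$. Put $\zeta_1=2/\kappa$, which is at most $a/4$ if $\kappa\ge16\gamma/\delta$. Take $H=Z$ and $\Delta=\delta I$. The condition number is at most $2/\zeta_1=\kappa$. For $\delta\le1/2$, we have $\zeta_1\delta/(1-\delta)\le\gamma a^2$, so (21) holds. The claim follows from (22). ∎

## 6. CONCLUSIONS

For He's direction on strongly monotone linear equations with $\mu\le1$ and large $L$, the shortest-residual correction improves the worst-case iteration count by a factor of exact order $\sqrt L$. No sharper analysis can give Han's method the conjugate gradient order $L/\mu$ on this class. With constraints, the worst-case order does not improve at all.

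The matrix in Theorem 5.1 is nonsymmetric, its dimension grows with $L$, and the starting point is specially chosen. We do not know whether the exponent $3/2$ is also attained for symmetric matrices, in bounded dimension, or from typical starting points.
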